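\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bC}{\boldsymbol{C}}

\begin{document}

\title{A Short Proof of the Sharp Error Bound under Approximate Commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Sharp Error Bound}
\institute{}
\maketitle

\begin{abstract}
Lifted model construction compresses a factorised probability distribution by
exploiting its symmetries. If a factor is only approximately invariant under
permutations of some arguments, averaging its potentials restores the symmetry at
the price of an error. Luttermann, Speller, Braun, Gehrke, and M\"oller give a
sharp bound on this error in terms of the two largest symmetry classes of each
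factor. Their proof constructs worst-case tables and then optimises over the class
sizes with the help of an auxiliary function. We replace this optimisation by one
linear inequality, which is symmetric in the two classes. The bound then follows
in a few lines, and a table with two values shows that it is optimal. The original
statement fails for one type of factor, namely a factor of two Boolean arguments.
Our proof gives the original bound for all other types and the correct sharp bound
for this one.
\end{abstract}

\section{Introduction}
Probabilistic inference asks for marginal and conditional distributions in a model
that is typically given as a product of local functions, such as a factor graph
(FG). Lifted inference speeds up this task when the model is symmetric. In
particular, a factor whose value does not depend on the order of certain inputs
can be stored by counting those inputs. Estimated factors tend to have this
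property only up to a relative tolerance $\varepsilon$, in which case they are
called $\varepsilon$-commutative. Averaging makes them exactly symmetric but also
changes the distribution, so one needs to know how large the change can be. In
this paper, we give a short derivation of the exact worst case.

\paragraph{Previous work.}
Lifted inference originates with Poole~\cite{Poole03}, and Milch et
al.~\cite{Milch08} add the counting representation of symmetric factors. The
advanced colour passing algorithm~\cite{ACP24} builds such representations from an
FG. Luttermann et al.~\cite{Approx25} bound the error of averaging several
approximately equal factors, using the distance of Chan and
Darwiche~\cite{Chan05}, and Speller et al.~\cite{Geo25} consider weighted means.
The distance is Hilbert's projective metric (see~\cite{Birkhoff57}). Its
subadditivity over products is standard and is used, e.g., by Ihler et
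al.~\cite{Ihler05} for message errors. The result considered here is due to
Luttermann, Speller, Braun, Gehrke, and M\"oller~\cite[Thms.~4 and~5]{Source26},
whose proof is the only one we know of. Its core~\cite[Lemma~4]{Source26} finds
worst-case potentials in two symmetry classes and moves to the two largest classes
by monotonicity. It then differentiates an auxiliary function to decide which of
these classes belongs in the numerator of the bound, and finally compares the
outcome with the worst case inside a single class.

\paragraph{Our contributions.}
We bound a \emph{difference} before forming the quotient that defines the
distance. The bound on the difference is symmetric in the two classes, so there is
no need to decide which class plays which role, and the optimisation over class
sizes disappears together with the auxiliary function. This step is the new
ingredient. The extreme values within a class, the passage from factors to their
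product, and the pattern of the extremal table all appear in~\cite{Source26}, and
we derive them directly from the definitions. For optimality, two quotients per
factor suffice, with no need to locate the extrema of the table. We also correct
the statement for a factor of two Boolean arguments. No external result is used in
the proofs.

\paragraph{Structure of this paper.}
Section~\ref{sec:background} fixes the notation for FGs and the distance.
Section~\ref{sec:main} describes the averaging of $\varepsilon$-commutative
factors and then proves the bound and its optimality. Appendix~\ref{app:proofs}
checks that only one type of factor needs the correction.

\section{Background}\label{sec:background}
We first recall the models and the way in which they are compared. All random
variables (randvars) have finite ranges.

\begin{definition}[Factor Graph~\cite{Kschischang01}]
An \emph{FG} $M$ consists of finitely many randvars and factors
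$\phi_1,\ldots,\phi_m$. Each factor has a list of randvars as its arguments and
maps their assignments to non-negative reals, called \emph{potentials}. Writing
$\br_i$ for the restriction of a full assignment $\br$ to the arguments of
$\phi_i$, the distribution of $M$ is
\[
  P_M(\br)=\frac{1}{Z}\prod_{i=1}^m\phi_i(\br_i),
\]
where the normalisation constant $Z$ is assumed to be positive.
\end{definition}

\begin{definition}[Chan--Darwiche Distance~\cite{Chan05}]
For distributions $P$ and $P'$ with the same support, let
\[
  D_{CD}(P,P')
  :=\ln\max_{\br}\frac{P'(\br)}{P(\br)}-\ln\min_{\br}\frac{P'(\br)}{P(\br)}
  =\ln\max_{\br,\bs}\frac{P'(\br)/P(\br)}{P'(\bs)/P(\bs)},
\]
where $\br$ and $\bs$ range over the support.
\end{definition}

Including the other assignments with the convention $0/0=1$ gives the same value,
since the maximum is at least one and the minimum is at most one.

\section{Approximate Commutativity}\label{sec:main}
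Throughout, let $\varepsilon\in[0,1]$ and $q:=1+\varepsilon$. Consider a factor
$\phi$ and a set $\bC_\phi$ of at least two of its arguments with a common range.
The \emph{class} $[\br]$ of an assignment $\br$ to the arguments of $\phi$ (its
symmetry set in~\cite{Source26}) consists of all assignments obtained by permuting
the values on $\bC_\phi$. Two assignments share a class exactly if they agree
outside $\bC_\phi$ and have the same multiset of values on $\bC_\phi$. Thus, the
classes partition the assignments.

\begin{definition}[$\varepsilon$-Commutative Factor~\cite{Source26}]
The factor $\phi$ is \emph{$\varepsilon$-commutative} with respect to $\bC_\phi$ if
\begin{equation}\label{eq:comm}
  \phi(\bs)\le q\,\phi(\br)\qquad\text{whenever }[\br]=[\bs].
\end{equation}
\end{definition}

The definition in~\cite{Source26} also requires
$\phi(\bs)\ge(1-\varepsilon)\phi(\br)$. This follows from Eq.~\eqref{eq:comm} with
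$\br$ and $\bs$ exchanged, because $1/q\ge1-\varepsilon$
(cf.~\cite[Lemma~6]{Approx25}). Hence, the two definitions are equivalent.

\subsection{Replacement of Potentials by Their Mean}
To compress an $\varepsilon$-commutative factor, one potential is kept per class.

\begin{definition}[Mean Representative~\cite{Source26}]
The \emph{mean representative} of $\phi$ is
\[
  \phi^*(\br):=\frac{1}{\abs{[\br]}}\sum_{\br'\in[\br]}\phi(\br').
\]
Whenever $\phi(\br)>0$, we write $\rho(\br):=\phi^*(\br)/\phi(\br)$.
\end{definition}

Let $m_1\ge m_2\ge\cdots$ be the sizes of the classes, listed with multiplicity.
If $m_1=1$, then $\phi^*=\phi$ and the factor contributes nothing to the error or
to the bound in~\cite{Source26}. We therefore assume $m_1\ge2$, i.e., that the
arguments in $\bC_\phi$ can take at least two values. With
$\hat m_2:=\max\{m_2,2\}$, define
\begin{equation}\label{eq:B}
  U:=q-\frac{\varepsilon}{\hat m_2},\quad
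  L:=1+\frac{\varepsilon}{m_1},\quad
  B_\phi:=\frac{qU}{L}
  =\frac{\bigl(1+\frac{\hat m_2-1}{\hat m_2}\varepsilon\bigr)(1+\varepsilon)}
        {1+\frac{1}{m_1}\varepsilon}.
\end{equation}
The constant in~\cite[Thm.~4]{Source26} is $B_\phi$ with $m_2$ in place of
$\hat m_2$. The two differ for only one type of factor. Call $\phi$ a
\emph{Boolean pair} if $\bC_\phi$ consists of two arguments with two values each
and every further argument, if any, has a single value.

\begin{proposition}\label{prop:pair}
A Boolean pair has class sizes $2,1,1$. Every other factor with $m_1\ge2$
satisfies $m_2\ge2$, and hence $\hat m_2=m_2$.
\end{proposition}

The proof is a direct check, given in App.~\ref{app:proofs}. For Boolean pairs,
the change from $m_2$ to $\hat m_2$ is necessary.

\begin{example}\label{ex:pair}
Let $\varepsilon>0$ and let an FG consist of one factor with $\phi(0,1)=q$ and
$\phi(0,0)=\phi(1,0)=\phi(1,1)=1$. Averaging gives $\rho(1,0)/\rho(0,1)=q$, so the
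distance between the two distributions is at least $\ln q$. With $m_1=2$ and
$m_2=1$, the bound stated in~\cite[Thm.~4]{Source26} is
$\ln\bigl(q/(1+\varepsilon/2)\bigr)<\ln q$ and is therefore violated. (The proof
of \cite[Lemma~4]{Source26} takes $m_2\ge2$ for granted once some class has two
elements.) Equation~\eqref{eq:B} gives $B_\phi=q$.
\end{example}

\subsection{Sharp Bounds}
We start with a single factor. The following lemma carries the entire estimate.

\begin{lemma}\label{lem:local}
If $\phi$ is $\varepsilon$-commutative, then $\rho(\br)/\rho(\bs)\le B_\phi$ for
all assignments $\br$ and $\bs$ with positive potentials.
\end{lemma}
\begin{proof}
The number $\rho(\br)$ is the mean of the quotients $\phi(\br')/\phi(\br)$ over
$\br'\in[\br]$. All of them lie in $[1/q,q]$ and one of them equals $1$. The same
holds for $\bs$, so
\begin{equation}\label{eq:mean}
  \rho(\br)\le q-\frac{\varepsilon}{\abs{[\br]}}
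  \qquad\text{and}\qquad
  q\rho(\bs)\ge1+\frac{\varepsilon}{\abs{[\bs]}}.
\end{equation}
We claim that
\begin{equation}\label{eq:linear}
  \rho(\br)-q\rho(\bs)\le
  \varepsilon\Bigl(1-\frac{1}{m_1}-\frac{1}{\hat m_2}\Bigr)=U-L,
\end{equation}
where $U-L\ge0$ because $m_1,\hat m_2\ge2$. If $[\br]\ne[\bs]$, subtract the
inequalities in Eq.~\eqref{eq:mean} and note that the larger of the two classes
has size at most $m_1$ and the smaller at most $\hat m_2$. If $[\br]=[\bs]$, the
left side is at most zero, as $\rho(\br)/\rho(\bs)=\phi(\bs)/\phi(\br)\le q$.
Dividing Eq.~\eqref{eq:linear} by $q\rho(\bs)\ge L$ gives
\[
  \frac{\rho(\br)}{q\rho(\bs)}\le1+\frac{U-L}{L}=\frac{U}{L},
\]
which is the assertion.\qed
\end{proof}

A small case shows what is gained by subtracting first.

\begin{example}
A factor whose arguments are four $\varepsilon$-commutative Boolean randvars has
class sizes $6,4,4,1,1$. Dividing the bounds in Eq.~\eqref{eq:mean} for the two
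largest classes leaves the candidates
\[
  \frac{1+3\varepsilon/4}{1+\varepsilon/6}
  \qquad\text{and}\qquad
  \frac{1+5\varepsilon/6}{1+\varepsilon/4},
\]
depending on which class contains $\br$. The auxiliary function
in~\cite{Source26} serves to compare such candidates. In both, the numerator
exceeds the denominator by $7\varepsilon/12$, so Eq.~\eqref{eq:linear} covers them
at once.
\end{example}

The global bound now follows by multiplication.

\begin{theorem}[{cf.~\cite[Thm.~4]{Source26}}]\label{th:bound}
In an FG $M$ with factors $\phi_1,\ldots,\phi_m$, suppose that $\phi_i$ is
$\varepsilon$-commutative with respect to $\bC_{\phi_i}$ for $1\le i\le k$. Let
$M'$ arise by replacing these $k$ factors by their mean representatives. Then,
\begin{equation}\label{eq:main}
  D_{CD}(P_M,P_{M'})\le\ln\prod_{i=1}^k B_{\phi_i}.
\end{equation}
For $\varepsilon>0$ and $k\ge1$, the right side is strictly less than
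$\ln(1+\varepsilon)^{2k}$.
\end{theorem}
\begin{proof}
By Eq.~\eqref{eq:comm}, the potentials in a class are either all zero or all
positive. Thus, $\phi_i$ and $\phi_i^*$ have the same zeros, and $P_M$ and
$P_{M'}$ have the same support. For $\br$ and $\bs$ in this support, the
normalisation constants and the unchanged factors cancel. With
$\rho_i=\phi_i^*/\phi_i$, Lemma~\ref{lem:local} yields
\begin{equation}\label{eq:product}
  \frac{P_{M'}(\br)/P_M(\br)}{P_{M'}(\bs)/P_M(\bs)}
  =\prod_{i=1}^k\frac{\rho_i(\br_i)}{\rho_i(\bs_i)}
  \le\prod_{i=1}^k B_{\phi_i},
\end{equation}
which proves Eq.~\eqref{eq:main}. If $\varepsilon>0$, then $U<q$ and $L>1$ for
each factor, so $B_{\phi_i}<q^2$.\qed
\end{proof}

The bound cannot be lowered for any $\varepsilon$, any $k$, or any choice of
arities, ranges, and commutative positions of the factors.

\begin{theorem}[{cf.~\cite[Thm.~5]{Source26}}]\label{th:optimal}
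Prescribe pairwise disjoint argument lists for $\phi_1,\ldots,\phi_k$, together
with their ranges and the sets $\bC_{\phi_i}$, and let
$\phi_{k+1},\ldots,\phi_m$ be any positive factors. Then, there are
$\varepsilon$-commutative factors $\phi_1,\ldots,\phi_k$ with potentials in
$\{1,q\}$ for which Eq.~\eqref{eq:main} is an equality.
\end{theorem}
\begin{proof}
For each $i\le k$, choose $\bs_i$ and $\br_i$ in two different classes of sizes
$m_1$ and $m_2$, respectively. For a Boolean pair, choose instead the two elements
of its largest class. By Prop.~\ref{prop:pair}, $\abs{[\bs_i]}=m_1$ and
$\abs{[\br_i]}=\hat m_2$ in either case. Let $\phi_i$ equal $q$ on
$\{\bs_i\}\cup([\br_i]\setminus\{\br_i\})$ and $1$ elsewhere. Like every table
with values in $\{1,q\}$, it satisfies Eq.~\eqref{eq:comm}.

Now $\br_i$ is the only member of its class with potential $1$ and $\bs_i$ is the
only member of its class with potential $q$ (unless $\varepsilon=0$, where there
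is nothing to prove). Hence, $\rho_i(\br_i)=U$ and $q\rho_i(\bs_i)=L$, i.e.,
$\rho_i(\br_i)/\rho_i(\bs_i)=B_{\phi_i}$. As the argument lists are disjoint, the
$\br_i$ extend to a full assignment $\br$ and the $\bs_i$ to a full assignment
$\bs$. Both have positive probability, and they give equality in
Eq.~\eqref{eq:product}.\qed
\end{proof}

Disjointness enters only in the last step. The construction therefore also works
for overlapping argument lists, provided that the $\br_i$ agree on shared randvars
and the $\bs_i$ do as well.

\section{Conclusion}
The sharp error bound for averaging $\varepsilon$-commutative factors reduces to
the linear inequality in Eq.~\eqref{eq:linear}, whose right side treats the two
largest classes alike. This gives the bound of~\cite{Source26} and its optimality
without an optimisation over class sizes. The same argument covers Boolean pairs,
for which the correct constant is $1+\varepsilon$.

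\begin{thebibliography}{10}

\bibitem{Birkhoff57}
Birkhoff, G.: Extensions of Jentzsch's theorem. Transactions of the American
Mathematical Society \textbf{85}, 219--227 (1957)

\bibitem{Chan05}
Chan, H., Darwiche, A.: A distance measure for bounding probabilistic belief
change. International Journal of Approximate Reasoning \textbf{38}, 149--174 (2005)

\bibitem{Ihler05}
Ihler, A.T., Fisher~III, J.W., Willsky, A.S.: Loopy belief propagation:
Convergence and effects of message errors. Journal of Machine Learning Research
\textbf{6}, 905--936 (2005)

\bibitem{Kschischang01}
Kschischang, F.R., Frey, B.J., Loeliger, H.A.: Factor graphs and the sum-product
algorithm. IEEE Transactions on Information Theory \textbf{47}, 498--519 (2001)

\bibitem{ACP24}
Luttermann, M., Braun, T., M\"oller, R., Gehrke, M.: Colour passing revisited:
Lifted model construction with commutative factors. In: Proceedings of AAAI (2024)

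\bibitem{Source26}
Luttermann, M., Speller, J., Braun, T., Gehrke, M., M\"oller, R.: Lifted model
construction under approximate commutativity. arXiv:2608.24713 (2026). Statements
and numbering refer to this preprint.

\bibitem{Approx25}
Luttermann, M., Speller, J., Gehrke, M., Braun, T., M\"oller, R., Hartwig, M.:
Approximate lifted model construction. In: Proceedings of IJCAI,
pp.~9077--9085 (2025)

\bibitem{Milch08}
Milch, B., Zettlemoyer, L.S., Kersting, K., Haimes, M., Kaelbling, L.P.: Lifted
probabilistic inference with counting formulas. In: Proceedings of AAAI,
pp.~1062--1068 (2008)

\bibitem{Poole03}
Poole, D.: First-order probabilistic inference. In: Proceedings of IJCAI,
pp.~985--991 (2003)

\bibitem{Geo25}
Speller, J., Luttermann, M., Gehrke, M., Braun, T.: Towards explainability of
approximate lifted model construction: A geometric perspective. In: CEUR Workshop
Proceedings, vol.~4058, pp.~41--56 (2025)

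\end{thebibliography}

\appendix
\section{Detailed Proofs}\label{app:proofs}
It remains to verify the statement about class sizes.

\begin{proof}[of Prop.~\ref{prop:pair}]
Let $x\ne y$ be values in the common range of $\bC_\phi$ and fix the values of the
other arguments. The pattern $(x,\ldots,x,y)$ on $\bC_\phi$ gives a class of size
$\abs{\bC_\phi}\ge2$. A different class of the same size is obtained from
$(y,\ldots,y,x)$ if $\abs{\bC_\phi}\ge3$, from $(x,\ldots,x,z)$ if the range has a
third value $z$, and by changing an argument outside $\bC_\phi$ if one of them has
a second value. In each of these cases, $m_2\ge2$. If none applies, then $\phi$ is
a Boolean pair, whose classes are $\{(x,y),(y,x)\}$, $\{(x,x)\}$, and
$\{(y,y)\}$.\qed
\end{proof}

\end{document}
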